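\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hi}{H_\infty}

\begin{document}

\title{Energy-Dependent Reduction Certificates for Koopman-Lifted Control Systems, with Matching Worst-Case Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brown and King bound the reduction error of a Koopman-lifted nonlinear system by twice the Hankel singular value tail of a linear core $G^L$, plus a term $2\|G^L\|_{\Hi}$ that does not decrease with the reduced order $r$. For lifted inputs that are Lipschitz in the state, with a constant proportional to the control, we halve the tail term and multiply the other by an explicit factor $\Lambda\le1$. At fixed input energy, Lipschitz constant and $\nu_1$, this factor is $O(\nu_{r+1})$, where the $\nu_i$ are the Hankel singular values. No small-gain, symmetry or control-affine assumption is used. The factor is optimal in the worst case: for $r\ge\lceil\|G^L\|_{\Hi}/\nu_1\rceil+1$, we construct multi-input systems whose best error over all locally Lipschitz models of order $r$ is $\nu_{r+1}+\Lambda\|G^L\|_{\Hi}$ up to absolute constants, at every energy. Without an energy bound, every minimal core admits a smooth nonlinearity for which no such model of lower order beats the zero model. We also certify inputs of unbounded energy below a power threshold, and we remove the Koopman closure assumption for smooth, exponentially stable systems whose nonlinearities depend on the state through the output.
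\end{abstract}

\section{Introduction}

\subsection{Certificates That Improve with the Order}

For a stable linear time-invariant (LTI) system with Hankel singular values $\nu_1\ge\dots\ge\nu_q$, the cost of keeping $r$ states is known in advance. Write $S_r\triangleq\sum_{i>r}\nu_i$. Balanced truncation has $\Hi$ error at most $2S_r$, and optimal Hankel-norm approximation has error at most $S_r$ \cite{enns,glover}.

Brown and King \cite{bk} carried this framework to a class of nonlinear systems with non-affine inputs. They write the lifted dynamics as an LTI core $G^L$ driven by a signal $v(x,u)$ with the same norm as the control. Their main result \cite[Thm.~2]{bk} is
\begin{equation}\label{eq:bk}
\|G-G_r\|_{\Hi(\U)}\le 2\|G^L\|_{\Hi}+2S_r .
\end{equation}
They point out that the first term does not depend on $r$. This matters, because their calibration also gives $\|G\|_{\Hi(\U)}\le\|G^L\|_{\Hi}$. The model with zero output therefore has a better certificate than \eqref{eq:bk}. We determine what can replace that term.

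\subsection{The Balancing Lineage: Structure vs.\ Generality}

Nonlinear balancing began with Scherpen \cite{scherpen}, and its a priori bounds have relied on additional structure. Besselink et al.\ reduce the linear part of absolutely stable Lur'e systems \cite{lure}, and they balance incremental energy functions of systems with odd drift \cite{incr}. Redmann obtains an $\Hi$ bound for bilinear systems with bounded controls \cite{type2}. Bounds that grow exponentially with the control energy were developed for bilinear systems in \cite{redmann,rpd} and recently for quadratic-bilinear systems in \cite{trees}.

These are the closest precedents for our upper bounds. Reducing a linear block inside a nonlinear loop is the strategy of \cite{lure}, and a Gronwall estimate in the control energy is the device of \cite{redmann}. Those results do not cover a general lifted input $v(x,u)$.

\subsection{Koopman Residuals and Lower Bounds}

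When a finite dictionary is not invariant, Koopman guarantees usually carry a residual that must be absorbed by a robustness condition; see \cite[Thm.~3]{bk} and the recent designs \cite{strasser,kurkcu}. For lower bounds, Hankel singular values are Kolmogorov widths \cite{unger}, and the Borsuk--Ulam theorem limits continuous nonlinear approximation \cite{dhm}. We use the antipodal argument of \cite{dhm} to find two states that a reduced model confuses. We then steer the system so that their difference grows.

\begin{table*}[t]
\centering
\caption{A Priori Bounds for Nonlinear Model Reduction}
\begin{tabular}{lllc}
\toprule
\textbf{Approach}&\textbf{Systems}&\textbf{Main restriction}&\textbf{Vanishes with the tail?}\\
\midrule
Besselink et al.\ \cite{lure,incr}&Lur'e, or odd drift&Absolute or incremental stability&$\checkmark$\\
Redmann et al.\ \cite{type2,redmann,rpd}&Bilinear&Control amplitude or energy&$\checkmark$\\
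Brown--King \cite{bk}&Lifted, non-affine&Exact closure, or small-gain residual&$\times$\\
Corollary~\ref{cor:hsv}, Theorem~\ref{thm:power}&Lifted, non-affine&Exact closure, Lipschitz $v$, control energy or power&$\checkmark$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{The Contribution: An Energy Law for the Error}

Suppose that $v(\cdot,u)$ has Lipschitz constant $\ell|u|$ in the observability metric, and that the input energy is at most $E$. Put $\eta=\nu_{r+1}/\nu_1$, $\theta=\ell^2\nu_1^2E$, and
\begin{equation}\label{eq:Lambda}
\Lambda(\eta,\theta)^2\triangleq\min\Big\{1,\frac{\log\big(1+11\eta^2(e^{\theta/2}-1)^2\big)}{\theta}\Big\},
\end{equation}
with $\Lambda(\eta,0)=0$. We prove the following.
\begin{enumerate}
\item \textbf{A decaying certificate.} Under exact closure, a model of order at most $r$ has error at most $2\Lambda\|G^L\|_{\Hi}+S_r$. A similar bound holds for the unmodified model of \cite{bk} (Corollary~\ref{cor:hsv}).
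\item \textbf{Persistent inputs.} Below a power threshold, there is a decaying bound that is independent of the total energy (Theorem~\ref{thm:power}). The threshold cannot be raised in general (Proposition~\ref{prop:threshold}).
\item \textbf{Optimality.} Some restriction on the inputs is needed for every minimal core (Theorem~\ref{thm:floor}). On a family of multi-input systems, $\Lambda$ gives the best error of any locally Lipschitz model up to absolute constants (Theorem~\ref{thm:sharp}).
\item \textbf{No closure.} Consider a smooth, exponentially stable system whose nonlinearities depend on the state through $m$ outputs. Models with linear drift and $2mN$ states have error $O(1/N)$ at each fixed energy, with constants independent of the state dimension (Theorem~\ref{thm:noclosure}).
\end{enumerate}

\section{Background and Notation}

We write $|\cdot|$ for the norm of a vector, $|z|_Q^2=z^\top Qz$, and $\|\cdot\|$ and $\|\cdot\|_t$ for the $L^2$ norms of a signal on $[0,\infty)$ and $[0,t]$. The system $G$ is
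\[
\dot x=f(x,u),\qquad y=h(x),\qquad x(0)=0,
\]
with $x\in\R^n$, $u\in\R^p$, $y\in\R^m$, $f(0,0)=0$ and $h(0)=0$. Its unforced flow is $\Phi_\tau$, and $\X\ni0$ is a compact set that is forward invariant under this flow.

An input $u\in L^2$ is \emph{admissible} if its trajectory stays in $\X$. Let $\U_\infty$ be the set of admissible inputs, $\U_E$ the subset with $\|u\|^2\le E$, and $\U_{E,\rho}$ the subset with
\[
\int_s^t|u|^2\le E+\rho(t-s)\qquad\text{for all }0\le s\le t .
\]
This is the burst-and-rate constraint of \cite{cruz}. For $E=0$ it means $|u|^2\le\rho$ almost everywhere. The restricted gain is
\[
\|G\|_{\Hi(\U)}\triangleq\sup_{u\in\U\setminus\{0\}}\|G(u)\|/\|u\| .
\]

A system in the class $\mathcal J$ of \cite{bk} has a $C^1$ lifting $\varphi:\R^n\to\R^q$ that contains $x$ among its coordinates and vanishes at $0$. By \cite[Thm.~1]{bk}, on $\X$,
\begin{equation}\label{eq:lift}
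D\varphi(x)f(x,u)=A\varphi(x)+Bv(x,u),\qquad h=C\varphi,
\end{equation}
with $A$ Hurwitz and $|v(x,u)|=|u|$. The component of $v$ in $\ker B$ has no effect, so we discard it and use only $|v|\le|u|$. As in \cite[Thm.~2]{bk}, the core $G^L=(A,B,C)$ is assumed minimal. Its observability Gramian is $Q$.

We use three classical results.
\begin{itemize}
\item \emph{Glover \cite{glover}.} For $r<q$ there is a stable LTI system $G_r^L$ of order at most $r$, with feedthrough, such that $G^L-G^L_r$ has Hankel norm $\nu_{r+1}$ and $\Hi$ norm at most $S_r$.
\item \emph{Kirszbraun \cite{kirszbraun,valentine}.} A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
\item \emph{Borsuk--Ulam.} A continuous map from the $r$-sphere to $\R^r$ takes equal values at some antipodal pair.
\end{itemize}

\section{Results}

\subsection{Preliminary Results: Free Responses and Input Mismatch}

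We describe a state by the output it produces when the control is switched off. This places the full and reduced states in one Hilbert space, where the Hankel norm controls their distance. It also allows infinite-dimensional cores, which Part~3 needs.

\begin{definition}[Core]
Let $\W$ be a separable Hilbert space. Let $b(\tau):\W\to\R^m$, $\tau\ge0$, be linear maps that are continuous in $\tau$ and decay exponentially in operator norm. Set
\[
(\Gamma_tw)(\tau)\triangleq\int_0^tb(\tau+t-s)w(s)\,ds .
\]
The \emph{core} is the LTI operator $(G^Lw)(t)=(\Gamma_tw)(0)$. Its Hankel norm $\nu_1\le\|G^L\|_{\Hi}$ is the least constant such that $\|\Gamma_tw\|\le\nu_1\|w\|_t$ for all $t$ and $w$.
\end{definition}

\begin{definition}[Regular calibrated representation]\label{def:rep}
Suppose the free response $o(x)\triangleq(h(\Phi_\tau x))_{\tau\ge0}$ lies in $L^2$ for all $x\in\X$. A core and a Borel map $v:\X\times\R^p\to\W$ form an \emph{$\ell$-regular representation} of $G$ if
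\begin{align}
|v(x,u)|&\le|u|,\label{eq:cal}\\
|v(x,u)-v(x',u)|&\le\ell|u|\,\|o(x)-o(x')\|,\label{eq:reg}
\end{align}
and if $o(x(t))=\Gamma_tw$, with $w=v(x,u)$, along every admissible trajectory. In particular, $y=G^Lw$.
\end{definition}

\begin{remark}[The class $\mathcal J$]\label{rem:J}
Under \eqref{eq:lift}, take $b(\tau)=Ce^{A\tau}B$. Then $o(x)(\tau)=Ce^{A\tau}\varphi(x)$, and \eqref{eq:reg} is the only new requirement. Since
\[
\|o(x)-o(x')\|=|\varphi(x)-\varphi(x')|_Q\ge\lambda_{\min}(Q)^{1/2}|x-x'|,
\]
a finite $\ell$ exists if $D\varphi$ is Lipschitz on $\X$ and $\partial_uf$ is bounded and Lipschitz in $x\in\X$, uniformly in $u$.
\end{remark}

\begin{remark}[Weakly observable states]
The constant $\ell$ is large if $v$ depends strongly on weakly observable states. This dependence can be moved into the Hankel singular values. Suppose that $|v(x,u)-v(x',u)|\le|u|\,|K(\varphi(x)-\varphi(x'))|$ for a matrix $K$. Append the rows $(2a)^{-1/2}K(aI-A)$ to $C$, for any $a>0$. The identity $Kz=\int_0^\infty e^{-a\tau}K(aI-A)e^{A\tau}z\,d\tau$ and Cauchy--Schwarz give $\ell=1$ for the enlarged output.
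\end{remark}

The free response of a reduced state need not belong to $o(\X)$. We therefore extend $v$, much as decoders are extended in \cite{cdpw}.

\begin{lemma}[Calibrated extension]\label{lem:ext}
Let $o:\X\to L^2$ be any map, and let the Borel map $v$ satisfy \eqref{eq:cal}--\eqref{eq:reg}. There is a map $\bar v:L^2\times\R^p\to\W$ that is Borel in $u$ and $\ell|u|$-Lipschitz in its first argument, with $|\bar v(\cdot,u)|\le|u|$ and $\bar v(o(x),u)=v(x,u)$.
\end{lemma}

\begin{proof}
\emph{Construction.} For fixed $u$, the map $o(x)\mapsto v(x,u)$ is well defined and $\ell|u|$-Lipschitz. Restrict it to a fixed countable dense subset of $o(\X)$, and extend it one point at a time along a fixed dense sequence in $L^2$. The values allowed at the next point form a countable intersection of closed balls, which is nonempty by Kirszbraun's theorem. Choose its point $w_*$ of least norm. Finally, extend by continuity and project onto the ball of radius $|u|$.

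\emph{Measurability.} By induction, the centers $c_i$ and radii $\rho_i$ of the balls are Borel in $u$. Let $w_k$ minimize
\[
|w|^2+k\sum_{i\le k}(|w-c_i|-\rho_i)_+ .
\]
By strong convexity, $w_k$ is continuous in $(c_i,\rho_i)_{i\le k}$, hence Borel in $u$. The minimum is at most $|w_*|^2$. Thus $|w_k|\le|w_*|$, and every weak cluster point of $(w_k)$ lies in all the balls and so equals $w_*$. It follows that $w_k\to w_*$ in norm, and $w_*$ is Borel in $u$.
\end{proof}

The first term of \eqref{eq:bk} comes from bounding the mismatch between the full and reduced lifted inputs by $2|u|$. The next lemma combines that bound with a causal one.

\begin{lemma}[Growth and saturation of the mismatch]\label{lem:mismatch}
Let $\nu>0$, $\ell,\varepsilon\ge0$ and $u\in L^2$. Suppose that a measurable signal $\delta$ satisfies, almost everywhere,
\[
|\delta(t)|\le|u(t)|\min\big\{2,\ \ell\nu\|\delta\|_t+\ell\varepsilon\|u\|_t\big\}.
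\]
If $\|u\|^2\le E$, then $\|\delta\|\le2\Lambda(\varepsilon/\nu,\ell^2\nu^2E)\,\|u\|$.
\end{lemma}

\begin{proof}
By continuity of $\Lambda$, we may assume $\ell,\varepsilon>0$. We may also assume $u\ne0$. Put $\eta=\varepsilon/\nu$ and $\theta=\ell^2\nu^2\|u\|^2$.

\emph{Step 1: Use energy as time.} Let $s=\ell^2\nu^2\|u\|_t^2$ and $Y=\ell^2\nu^2\|\delta\|_t^2$. Since $0\le\dot Y\le4\dot s$, we may regard $Y$ as a $4$-Lipschitz function of $s\in[0,\theta]$. It satisfies $Y(0)=0$ and, almost everywhere,
\[
Y'\le(\sqrt Y+\eta\sqrt s)^2 .
\]

\emph{Step 2: Growth.} Let $\pi_0=\sqrt Y/\eta$ and
\[
P(s)\triangleq\int_0^se^{(s-t)/2}\big(\sqrt t+2^{-1/2}\big)\,dt\ \ge\ s/\sqrt2 .
\]
On a maximal interval where $\pi_0>P$, we would have
\[
\pi_0'\le\frac{\pi_0}2+\sqrt s+\frac{s}{2\pi_0}\le\frac{\pi_0}2+\sqrt s+2^{-1/2},
\]
that is, $(\pi_0-P)'\le(\pi_0-P)/2$. Since $\pi_0=P$ at its left endpoint, no such interval exists.

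The mean of $\sqrt t$ under the weight $e^{-t/2}$ on $[0,s]$ is at most its mean on $[0,\infty)$, which is $\sqrt{\pi/2}$. As $\sqrt{\pi/2}+2^{-1/2}<2$, we get $P(s)\le4(e^{s/2}-1)$. Hence
\[
Y(s)\le4F(s),\qquad F(s)\triangleq4\eta^2(e^{s/2}-1)^2 .
\]

\emph{Step 3: Saturation.} If $F(\theta)\le1$, then $F(\theta)\le\log(1+eF(\theta))$. Otherwise choose $s_0<\theta$ with $F(s_0)=1$. Since $e^{-s}F(s)$ increases, $\theta-s_0\le\log F(\theta)$, and so
\[
Y(\theta)\le4+4(\theta-s_0)\le4\log(eF(\theta)).
\]
In both cases $Y(\theta)\le4\log(1+eF(\theta))$. Together with $4e<11$ and $Y(\theta)\le4\theta$, this gives $Y(\theta)\le4\theta\Lambda(\eta,\theta)^2$.

\emph{Step 4: Monotonicity.} For $0<\lambda\le1$, the inequality $\Lambda^2\ge\lambda$ is equivalent to
\[
11\eta^2\ge\frac{e^{\lambda\theta}-1}{e^\theta-1}\coth\frac\theta4 .
\]
Both factors on the right are nonincreasing in $\theta$. Thus $\Lambda$ is nondecreasing in $\theta$, and we may replace $\|u\|^2$ by $E$.
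\end{proof}

\subsection{Main Results Part 1: Certificates That Decay with the Order}

Let $G_r^L=(A_r,B_r,C_r,D_r)$ be a finite-dimensional LTI system with input space $\W$ and $A_r$ Hurwitz. Write $(O_rz)(\tau)=C_re^{A_r\tau}z$. The reduced nonlinear model $G_r$ is
\begin{equation}\label{eq:rom}
\begin{aligned}
\dot z_r&=A_rz_r+B_rw_r,& z_r(0)&=0,\\
y_r&=C_rz_r+D_rw_r,& w_r&=\bar v(O_rz_r,u).
\end{aligned}
\end{equation}
Its vector field is globally Lipschitz in $z_r$, with a constant that is locally integrable in time. Hence it has a unique global solution for every $u\in L^2$, and $\|y_r\|\le\|G_r^L\|_{\Hi}\|u\|$. We need no assumption that the reduced trajectory stays in a given set.

\begin{theorem}[Energy-dependent certificate]\label{thm:main}
Let $G$ have an $\ell$-regular representation with core $G^L$, and let $\nu\ge\nu_1$ be positive. Suppose that $G^L-G_r^L$ has Hankel norm at most $\varepsilon_H$ and $\Hi$ norm at most $\varepsilon_\infty$. Then, for every $E>0$, the model \eqref{eq:rom} satisfies
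\[
\|G-G_r\|_{\Hi(\U_E)}\le2\Lambda\Big(\frac{\varepsilon_H}{\nu},\ell^2\nu^2E\Big)\|G^L\|_{\Hi}+\varepsilon_\infty .
\]
\end{theorem}

\begin{proof}
Fix $u\in\U_E$, and let $w=v(x,u)$ and $\delta=w-w_r$. Calibration gives $|w_r|\le|u|$ and $|\delta|\le2|u|$. Let $\Gamma_{r,t}$ be the operator $\Gamma_t$ for the kernel $C_re^{A_r\tau}B_r$. Then
\[
o(x(t))-O_rz_r(t)=\Gamma_t\delta+(\Gamma_t-\Gamma_{r,t})w_r .
\]
The right side has norm at most $\nu\|\delta\|_t+\varepsilon_H\|u\|_t$. By Lemma~\ref{lem:ext}, $\delta$ satisfies the hypothesis of Lemma~\ref{lem:mismatch} with $\varepsilon=\varepsilon_H$. The claim follows from $y-y_r=G^L\delta+(G^L-G_r^L)w_r$.
\end{proof}

Only the Hankel error is amplified by the nonlinearity, which makes Glover's approximation the natural choice. The argument also applies to the model of \cite{bk}. To describe that model, let $z$ denote balanced coordinates with Gramian $\Sigma=\operatorname{diag}(\nu_i)$, and let $x(z)$ be the linear state readout. Put $\tilde v(z,u)=v(x(z),u)$ on $\mathcal Z=\{z:x(z)\in\X\}$. The model is the balanced truncation of $G^L$, driven by $w_r=\tilde v((z_r,0),u)$.

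\begin{corollary}[Hankel singular value bounds]\label{cor:hsv}
Let $G\in\mathcal J$ and $r<q$.

\noindent\textbf{(i)} If \eqref{eq:reg} holds, there is a model of order at most $r$ such that, for every $E>0$,
\[
\|G-G_r\|_{\Hi(\U_E)}\le2\Lambda\Big(\frac{\nu_{r+1}}{\nu_1},\ell^2\nu_1^2E\Big)\|G^L\|_{\Hi}+S_r .
\]
\textbf{(ii)} Suppose that $|\tilde v(z,u)-\tilde v(z',u)|\le\tilde\ell|u||z-z'|_\Sigma$ on $\mathcal Z$. Let $\U\subset\U_E$ keep $(z_r,0)$ in $\mathcal Z$, as is assumed in \cite{bk}. Then the model of \cite{bk} satisfies
\[
\|G-G_r\|_{\Hi(\U)}\le2\Lambda\Big(\frac{2S_r}{\nu_1},\tilde\ell^2\nu_1^2E\Big)\|G^L\|_{\Hi}+2S_r .
\]
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and Glover's theorem.

For (ii), we use the standard storage function of balanced truncation; see \cite{sandberg}. Drive the truncation of each order $k$ with $w_r$. Call its zero-padded state $z^k$ and its output $y^k$. In $\R^k$, the vectors $d_\pm=z^k\pm z^{k-1}$ have the same last coordinate and satisfy
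\[
\dot d_-=A_kd_-+\omega e_k,\qquad \dot d_+=A_kd_++2B_kw_r-\omega e_k
\]
for a scalar signal $\omega$. Set $V=|d_-|_{\Sigma_k}^2+\nu_k^2|d_+|^2_{\Sigma_k^{-1}}$. The terms in $\omega$ cancel in $\dot V$, and the two Lyapunov equations give
\[
\dot V\le4\nu_k^2|w_r|^2-|y^k-y^{k-1}|^2 .
\]
Integrating and applying the triangle inequality over $k>r$ yields
\[
|z^q(t)-z^r(t)|_\Sigma\le2S_r\|u\|_t,\qquad\|y^q-y^r\|\le2S_r\|u\| .
\]
With $\delta=w-w_r$, we also have $|z(t)-z^q(t)|_\Sigma\le\nu_1\|\delta\|_t$ and $y-y^q=G^L\delta$. Now apply Lemma~\ref{lem:mismatch} with $\varepsilon=2S_r$.
\end{proof}

\begin{remark}[Size of the improvement]
Since $\Lambda\le1$, neither bound exceeds \eqref{eq:bk}. Both $\ell$ and $\tilde\ell$ are finite under the conditions of Remark~\ref{rem:J}. Moreover,
\begin{equation}\label{eq:simple}
\Lambda(\eta,\theta)\le\sqrt{11}\,\eta\,\frac{e^{\theta/2}-1}{\sqrt\theta}\le\sqrt{11}\,\eta\,e^{\theta/2}.
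\end{equation}
If $v$ does not depend on the state, then $\Lambda=0$ and the two classical LTI bounds are recovered. If $\theta=c\log(1/\eta)$ and $\eta\to0$, then $\Lambda^2\to\max\{0,1-2/c\}$. The factor therefore stays small up to the energy $\theta\approx2\log(1/\eta)$.
\end{remark}

For inputs that act indefinitely, the stability of the core lets us discount energy supplied in the distant past.

\begin{theorem}[Certificate for persistent inputs]\label{thm:power}
Let $G\in\mathcal J$ and $r<q$, and let $\alpha>0$ make $A+\alpha I$ Hurwitz. Let $\nu_i^\alpha$, $S_r^\alpha$ and $Q_\alpha$ refer to $(A+\alpha I,B,C)$. Assume that, on $\X$,
\[
|v(x,u)-v(x',u)|\le\ell_\alpha|u|\,|\varphi(x)-\varphi(x')|_{Q_\alpha}.
\]
Put $\kappa=(\ell_\alpha\nu_1^\alpha)^2$ and $\mu=\kappa\rho/(2\alpha)$, and suppose $0<\mu<1$. There is a model of order at most $r$ such that, for all $E\ge0$ and $1<\lambda<1/\mu$,
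\begin{multline*}
\|G-G_r\|_{\Hi(\U_{E,\rho})}\le S_r^\alpha\\
+\frac{\nu_{r+1}^\alpha}{\nu_1^\alpha}\|G^L\|_{\Hi}
\sqrt{\frac{\lambda(\kappa E+\mu)e^{\lambda\kappa E}}{(\lambda-1)(1-\lambda\mu)}} .
\end{multline*}
For $E=0$ and $\lambda=\mu^{-1/2}$, the square root equals $\sqrt\mu/(1-\sqrt\mu)$.
\end{theorem}

\begin{proof}
\emph{Step 1: Reduce the shifted core.} Let $(A_r+\alpha I,B_r,C_r,D_r)$ be Glover's approximation of $(A+\alpha I,B,C)$. The maximum principle gives $\|G^L-G_r^L\|_{\Hi}\le S_r^\alpha$. Apply Lemma~\ref{lem:ext} to the weighted responses $e^{\alpha\tau}o(x)(\tau)$, and use \eqref{eq:rom} with $O_rz_r$ weighted in the same way.

\emph{Step 2: Discount the mismatch.} At time $t$, the two weighted responses are the free responses of the shifted cores after the inputs $e^{-\alpha(t-s)}w(s)$ and $e^{-\alpha(t-s)}w_r(s)$. Let $\delta=w-w_r$ and $Y(t)=\int_0^te^{-2\alpha(t-s)}|\delta|^2ds$. By Fubini's theorem,
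\begin{align*}
\int_0^te^{-2\alpha(t-s)}|u|^2ds
&=\int_0^\infty2\alpha e^{-2\alpha\tau}\int_{(t-\tau)_+}^t|u|^2\,ds\,d\tau\\
&\le E+\rho/(2\alpha).
\end{align*}
With $\eta=\nu_{r+1}^\alpha/\nu_1^\alpha$, the argument of Theorem~\ref{thm:main} now gives
\[
|\delta|^2\le|u|^2\big(\sqrt{\kappa Y}+\eta\sqrt{\kappa E+\mu}\big)^2\le|u|^2(\lambda\kappa Y+c),
\]
where $c=\lambda\eta^2(\kappa E+\mu)/(\lambda-1)$.

\emph{Step 3: Integrate.} Since $\dot Y=|\delta|^2-2\alpha Y$, Gronwall's inequality and $u\in\U_{E,\rho}$ give
\[
Y(t)\le ce^{\lambda\kappa E}\int_0^te^{-2\alpha(1-\lambda\mu)(t-s)}|u(s)|^2ds .
\]
Thus $\|\delta\|^2=2\alpha\int_0^\infty Y\le ce^{\lambda\kappa E}\|u\|^2/(1-\lambda\mu)$. Conclude as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Main Results Part 2: Lower Bounds for Nonlinear Models}

We now compare these certificates with what any reduced model can achieve, whether or not it comes from a lifting.

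\begin{definition}[Best error at order $r$]\label{def:best}
A \emph{model of order $r$} is a system $\dot\zeta=\hat f(\zeta,u)$, $\hat y=\hat h(\zeta,u)$ with a fixed initial state in $\R^r$. Here $\hat f$ is continuous and Lipschitz in $\zeta$ on bounded sets, and $\hat h$ is Borel. Finite escape counts as infinite error. Let $\mathcal E_r(\U)$ be the infimum of $\|G-\hat G\|_{\Hi(\U)}$ over all models $\hat G$ of order at most $r$.
\end{definition}

One construction yields all our lower bounds. Fix a smooth function $\vartheta$ with $0\le\vartheta'\le1$, $\vartheta(R)=R$ on $[0,3/2]$, and $\vartheta(R)=\pi/2$ for $R\ge2$. Then $\chi\triangleq\sin\circ\,\vartheta$ is nondecreasing.

\begin{definition}[Test system]
Let $(A,B,C)$ be stable and minimal, with $q$ states and $k$ inputs, and let $\ell>0$. With $X=\ell Q^{1/2}z$, put
\[
(\sigma_0,\dots,\sigma_q)(z)\triangleq\Big(\cos\vartheta(|X|),\ \chi(|X|)\frac{X}{|X|}\Big).
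\]
The \emph{test system} has input $u=(u_0,\dots,u_q)\in(\R^k)^{q+1}$ and is given by
\[
\dot z=Az+Bv(z,u),\quad y=Cz,\quad v(z,u)=\sum_{j=0}^q\sigma_j(z)u_j .
\]
\end{definition}

The vector $\sigma$ is smooth and has unit length. Its derivative in $X$ stretches the radial direction by $\vartheta'$ and the tangential directions by $\chi(|X|)/|X|$, with orthogonal images. So $\sigma$ is $1$-Lipschitz in $X$, and Cauchy--Schwarz gives \eqref{eq:cal}--\eqref{eq:reg} on all of $\R^q$. The test system is thus smooth, control-affine and $\ell$-regular. It belongs to $\mathcal J$ with $\varphi(z)=z$.

We take $\X$ to be a sufficiently large ellipsoid $\{|z|_Q\le\text{const}\}$. In each proof below, the core inputs are bounded independently of the competing model, the energy and the time horizon. Hence one ellipsoid contains all the trajectories used.

For a test system, we may take $\bar v(\cdot,u)=v(O^\dagger\,\cdot\,,u)$, where $O^\dagger$ is the least-squares inverse of $z\mapsto o(z)$. The same holds for the weighted responses. The models of Part~1 are then smooth and are covered by Definition~\ref{def:best}.

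\begin{lemma}[Two histories that the model confuses]\label{lem:two}
Let $G$ be a test system and $\hat G$ a model of order at most $r$. Let $\mathcal S$ be a sphere about $0$ in an $(r+1)$-dimensional space of continuous functions $[0,T]\to\R^k$. Some $w^0\in\mathcal S$ has the following property.

Let $w$ be a bounded, compactly supported extension of $w^0$. Suppose that the solution of $\dot z=Az+Bw$, $z(0)=0$, is nonzero for all $t\ge T$. Then there is an input $u$ that produces the trajectory $z$ or $-z$ and satisfies
\[
|u(t)|=\begin{cases}|w(t)|,&t\le T,\\ |w(t)|/\chi(\ell|z(t)|_Q),&t>T,\end{cases}
\]
and $\|G(u)-\hat G(u)\|\ge\|Cz\|_{L^2(T,\infty)}$.
\end{lemma}

\begin{proof}
For $w\in\mathcal S$ with core trajectory $z$, put $u_j=\sigma_j(z)w$. Then $v(z,u)=w$ and $|u|=|w|$, and $u$ depends continuously on $w$ in the uniform norm. If $\hat G$ escapes on $[0,T]$ for one of these inputs, choose that $w$ as $w^0$.

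Otherwise $w\mapsto\zeta(T)$ is continuous. By Borsuk--Ulam, two histories $\pm w^0$ lead to the same $\zeta(T)$. Continue both with
\[
u_0=0,\qquad u_j=\sigma_j(z)\,w/\chi(\ell|z|_Q)^2\quad(j\ge1).
\]
This input has the stated norm. Since $\sigma_1,\dots,\sigma_q$ are odd, $v(\pm z,u)=\pm w$. After time $T$ the two true outputs are therefore $\pm Cz$, while the two model outputs coincide. One of the two errors is at least $\|Cz\|_{L^2(T,\infty)}$.
\end{proof}

\begin{theorem}[No reduction without an input restriction]\label{thm:floor}
For every stable minimal core of order $q\ge1$ and every $\ell>0$, the test system satisfies
\[
\mathcal E_r(\U_\infty)=\|G^L\|_{\Hi}\qquad\text{for all }r<q .
\]
\end{theorem}

\begin{proof}
Put $\gamma=\|G^L\|_{\Hi}$. The zero model gives $\mathcal E_r\le\gamma$.

\emph{Step 1: A peak orbit avoids the origin.} Choose $\omega\ge0$ and a unit vector $a\in\mathbb C^k$ such that $d=(i\omega I-A)^{-1}Ba$ satisfies $|Cd|=\gamma$. If $\omega=0$, take $a$ real.

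If $\omega>0$, then $\operatorname{Re}d$ and $\operatorname{Im}d$ are independent. Otherwise a change of phase makes $d$ real, so that $B\operatorname{Im}a=\omega d\ne0$ and $B\operatorname{Re}a=-Ad$. The constant input $\operatorname{Re}a$, of norm less than $1$, would then have a steady output of norm $\gamma$, which is impossible.

In both cases the steady state for $w_*(t)=\operatorname{Re}(e^{i\omega t}a)$ stays away from $0$. The zero-state response $\xi$ to $w_*$ therefore has a last zero. Move the time origin to that zero, which changes only the phase of $a$. Then $\xi(0)=0$ and $\inf_{t\ge t_1}|\xi(t)|>0$ for every $t_1>0$. By analyticity, $\xi(t)=t^jc+O(t^{j+1})$ for some $c\ne0$.

\emph{Step 2: Join the orbit.} By controllability, there is an $(r+1)$-dimensional space of continuous inputs on $[0,1]$ on which $w\mapsto z(1)$ is injective. Apply Lemma~\ref{lem:two} to its unit sphere, and let $z_0\ne0$ be the state reached by $w^0$. Continue with $\pm Mw_*$ for a time $T'$ and with zero afterwards. Choose the sign so that $\pm c^\top z_0\ge0$. For $0\le t\le T'$,
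\[
z(1+t)=e^{At}z_0\pm M\xi(t).
\]
The vector $z_0/|z_0|\pm c/|c|$ has norm at most $2$, and its inner products with $z_0/|z_0|$ and $\pm c/|c|$ are at least $1$. Its inner product with $z(1+t)$ is therefore positive on an interval $[0,t_1]$ that does not depend on $z_0$ or $M>0$.

Now fix $M$ so large that $\ell|z(1+t)|_Q\ge2$ on $[t_1,T']$. This choice is uniform in $T'$ and in $z_0$, which ranges over a bounded set. The free motion after $T'$ does not reach $0$, so the lemma applies.

\emph{Step 3: Compare energies.} On $[1+t_1,1+T']$ we have $\chi=1$. As $T'\to\infty$, the input energy is $M^2\|w_*\|_{T'}^2+O(1)$. The squared error is at least $\gamma^2M^2\|w_*\|_{T'}^2-O(1)$. Hence $\mathcal E_r\ge\gamma$.
\end{proof}

The next theorem shows that $\Lambda$ describes the whole transition from the linear regime to this limit.

\begin{theorem}[Worst-case optimality of $\Lambda$]\label{thm:sharp}
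Let $0<\epsilon\le\nu$, $\gamma\ge2\nu$ and $\ell>0$, and let $r\ge\lceil\gamma/\nu\rceil+1$. There is a stable minimal core with $\nu_1=\nu$, $\nu_{r+1}=\epsilon$ and $\|G^L\|_{\Hi}=\gamma$ whose test system satisfies, for every $E>0$,
\[
\tfrac1{62}(\epsilon+\gamma\Lambda)\le\mathcal E_r(\U_E)\le2(\epsilon+\gamma\Lambda),
\]
where $\Lambda=\Lambda(\epsilon/\nu,\ell^2\nu^2E)$.
\end{theorem}

\begin{proof}
Multiplying inputs by $\ell\nu$, and states and outputs by $\ell$, reduces the claim to $\ell=\nu=1$. Write $\epsilon=\eta$ and $E=\theta$.

\emph{Step 1: The core.} Let $j_*=\lceil\gamma\rceil$. Take the direct sum of the $r+1$ scalar systems
\[
\dot\xi_i=-\tfrac12\xi_i+d_iw_i,\quad y_i=\xi_i,\quad d=(1,\eta,\dots,\eta),
\]
and one further channel, with input $w_H$ and transfer function
\[
H(s)=\frac\gamma{j_*}\sum_{j=1}^{j_*}\frac{25^j}{s+25^j}.
\]
The $i$th scalar system has observability Gramian $1$, Hankel singular value $d_i$ and gain $2d_i$. The gain of $H$ is $\gamma$.

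The Hankel operator of $H$ is $\gamma/(2j_*)$ times the sum of the orthogonal projections onto the functions $e^{-25^jt}$. After normalization, the Gram matrix of these functions has off-diagonal entries at most $2\cdot5^{-|i-j|}$, so its row sums are at most $2$. Thus $H$ has Hankel norm at most $\gamma/j_*\le1$, and $\nu_1=1$.

At least $r+1$ Hankel singular values of the core are $\ge\eta$, and at most $j_*+1\le r$ exceed $\eta$. Hence $\nu_{r+1}=\eta$.

\emph{Step 2: Upper bound.} Delete $\xi_2,\dots,\xi_{r+1}$. The remaining core has order $j_*+1\le r$, with $\varepsilon_H=\eta$ and $\varepsilon_\infty=2\eta$. Apply Theorem~\ref{thm:main}.

\emph{Step 3: Store a state that the model loses.} Let $\theta_0=\min\{1,\theta/3.5\}$ and $T\ge1$. Apply Lemma~\ref{lem:two} to the inputs of energy $\theta_0$ with $(w_1,\dots,w_{r+1})=e^{t/2}a$, $a\in\R^{r+1}$, and $w_H=0$. Each of them leaves $H$ at rest and gives
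\[
|\xi(T)|\ge R\triangleq\eta\sqrt{\theta_0(1-e^{-T})},\qquad R\le1 .
\]
In each estimate below we let $T\to\infty$ at the end. Continuing with $w=0$ gives an error of at least $R$, so $\mathcal E_r\ge\eta$.

We use two facts about other continuations. First, since $|z|_Q\ge|\xi|$, they cost at most $\int|w|^2/\chi(|\xi|)^2$ in input energy, and $\chi(s)\ge5s/6$ on $[0,1]$. Second, the step response of $H$ is at least $\gamma(1-e^{-25t})$. So a constant $w_H$, applied from rest for a time $t\ge1$, produces output energy at least $0.92\gamma^2w_H^2t$.

\emph{Step 4: The case $\theta\le3.5$.} Apply $w_H=R\sqrt{\theta_0}/2$ for unit time. During this time $\chi(|\xi|)\ge\frac56e^{-1/2}R\ge R/2$, so the total input energy is at most $2\theta_0\le\theta$. The output energy is at least $0.23\gamma^2R^2\theta_0$. Hence $\mathcal E_r^2\ge0.115\gamma^2\eta^2\theta/3.5$. In this range \eqref{eq:simple} gives $\Lambda^2\le21\eta^2\theta$, so $\mathcal E_r\ge\gamma\Lambda/26$.

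\emph{Step 5: The case $\theta>3.5$.} Here $\theta_0=1$. Assume $\xi_1(T)\ge0$; otherwise reverse the sign of $w_1$ below. We use three phases and restart the clock in each. Unlisted inputs are zero.

\emph{Transfer.} Apply $w_1=\frac56Re^{-t/2}$ for unit time. Since $|\xi|\ge Re^{-t/2}$, this costs at most $1$. At the end, $\xi_1\ge\frac56e^{-1/2}R\ge R/2$.

\emph{Amplify.} Apply $w_1=\psi(t)\triangleq\frac R2e^{t/2}$ for a time $t_2$ such that $\psi_*\triangleq\psi(t_2)\le1$. Then $\xi_1\ge\psi$ throughout. For $0<\psi\le1$,
\[
\psi^2/\sin^2\psi\le(1-\psi^2/6)^{-2}\le1+\psi^2/2 .
\]
Since $\int_0^{t_2}\psi^2\le1$, the cost is at most $t_2+1/2$.

\emph{Read.} Apply $w_1=\psi_*/2$ and $w_H=2\psi_*/3$ for a time $t_3\ge1$. Then $\xi_1\ge\psi_*$ and $|w|=5\psi_*/6$, so the cost is at most $t_3$. The output energy is at least $0.4\gamma^2\psi_*^2t_3$.

Set $Z=\frac14R^2e^{\theta-3.5}$, $t_3=1+\max\{0,\log Z\}$ and $t_2=\theta-2.5-t_3$. Then $t_2\ge0$, the total input energy is at most $\theta$, and $\psi_*^2=\min\{1,Z\}$. In particular, $\psi_*^2t_3\ge\log(1+Z)$. Let $T\to\infty$. Concavity of the logarithm and $44e^{3.5}<1458$ give
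\[
\mathcal E_r^2\ge\frac{0.4\gamma^2}{1458}\cdot\frac{\log(1+11\eta^2e^\theta)}{\theta}\ge\frac{\gamma^2\Lambda^2}{61^2}.
\]
In both cases, $\mathcal E_r\ge\max\{\eta,\gamma\Lambda/61\}\ge(\eta+\gamma\Lambda)/62$.
\end{proof}

\begin{remark}
The two sides of Theorem~\ref{thm:sharp} contain the same function with the same arguments, so the rate $1/2$ in the exponent is exact. The statement concerns the worst case, and the number of inputs of the test system grows with $r$. An individual system may be easier to reduce.
\end{remark}

\subsection{Main Results Part 3: Systems without Koopman Closure}

Definition~\ref{def:rep} does not require a finite invariant dictionary. To use this, consider
\begin{equation}\label{eq:general}
\dot x=f_0(x)+g(Cx,u),\qquad y=Cx\in\R^m,
\end{equation}
where $f_0(x)=A_0x+\phi(Cx)$, $\phi\in C^2$, $\phi(0)=0$, and $g$ is continuous. Put $J(y)=A_0+D\phi(y)C$.

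\begin{theorem}[Certificate without closure]\label{thm:noclosure}
Let $\X$ lie in the basin of attraction of the origin for $f_0$. Assume there are constants $L,M,a>0$ such that, in operator norms:
\begin{enumerate}
\item $\|D\Phi_\tau(x)\|\le Me^{-a\tau}$ for $x\in\X$ and $\tau\ge0$;
\item $\|C\|\le L$, $|Cf_0|\le L$ on $\X$, and both $J$ and $DJ$ are bounded by $L$ and $L$-Lipschitz on $C\X$;
\item $g(\cdot,u)$ is bounded by $L|u|$ and $L|u|$-Lipschitz on $C\X$.
\end{enumerate}
For each $N\ge1$, the system \eqref{eq:general} has a model with stable linear drift and $2mN$ states such that
\[
\|G-G_r\|_{\Hi(\U_E)}\le\frac{Ke^{KE}}{N}\qquad\text{for all }E>0 .
\]
The constant $K$ depends only on $L$, $M$ and $a$.
\end{theorem}

\begin{proof}
Below, $K$ and $K_1$ denote constants that depend only on $L,M,a$.

\emph{Step 1: An exact convolution formula.} Enlarge the output to $h^+(x)=(Cx,Cf_0(x))$. Then $o(x)=(y_x,\dot y_x)$, where $y_x(\tau)=C\Phi_\tau x$. This lies in $L^2$, because $\Phi_\tau x\to0$ and its velocity $D\Phi_\tau(x)f_0(x)$ decays exponentially. Define
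\[
\xi(\tau)=D\Phi_\tau(x)\,g(Cx,u),\qquad k(\tau;x,u)=(C\xi,C\dot\xi)(\tau).
\]
The derivative of $s\mapsto h^+(\Phi_{\tau+t-s}x(s))$ is $k(\tau+t-s;x(s),u(s))$. Integration gives Alekseev's formula \cite{alekseev},
\begin{equation}\label{eq:alekseev}
o(x(t))(\tau)=\int_0^tk(\tau+t-s;x(s),u(s))\,ds .
\end{equation}

\emph{Step 2: Kernel estimates.} We have
\[
\dot\xi=J(y_x)\xi,\qquad\ddot\xi=\big(DJ(y_x)[\dot y_x]+J(y_x)^2\big)\xi .
\]
Hence $|k|+|\dot k|\le Ke^{-a\tau}|u|$.

Let $\Delta$ denote the difference between quantities at $x$ and $x'$, and put $d=\|\Delta o\|$. Then $\sup_\tau|\Delta y|^2\le2\|\Delta y\|\|\Delta\dot y\|\le d^2$. Writing $\xi'$ for the solution at $x'$, variation of constants gives
\[
\Delta\xi(\tau)=D\Phi_\tau(x)\Delta g+\int_0^\tau D\Phi_{\tau-s}(\Phi_sx)\,\Delta J(s)\,\xi'(s)\,ds .
\]
So $|\Delta\xi|\le K(1+\tau)e^{-a\tau}|u|d$. The formulas for $\dot\xi$ and $\ddot\xi$ then give
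\[
|\Delta k|+|\Delta\dot k|\le Ke^{-a\tau}|u|\big((1+\tau)d+|\Delta\dot y(\tau)|\big).
\]

\emph{Step 3: Calibration.} Let $\beta=a/2$ and $\W=H^1((0,1);\R^{2m})$. Define $V_{x,u}$ by $V_{x,u}(e^{-\beta\tau})=e^{\beta\tau}k(\tau;x,u)$. A change of variables gives
\[
|V_{x,u}|_\W^2=\beta\int_0^\infty\big(e^{\beta\tau}|k|^2+e^{3\beta\tau}|k+\dot k/\beta|^2\big)d\tau .
\]
Since $3\beta<2a$, Step~2 yields $|V_{x,u}|_\W\le K_1|u|$ and $|\Delta V|_\W\le K_1|u|d$. By dominated convergence, $V_{x,u}$ is continuous in $(x,u)$. Set
\[
v(x,u)=V_{x,u}/K_1,\qquad b(\tau)w=K_1e^{-\beta\tau}w(e^{-\beta\tau}).
\]
Point evaluation on $H^1$ is bounded and depends continuously on the point, so $b$ defines a core. By \eqref{eq:alekseev}, this is a $1$-regular representation. For every $w$ in the complexification of $\W$,
\begin{equation}\label{eq:l1}
\int_0^\infty|b(\tau)w|\,d\tau\le\frac{K_1}\beta\|w\|_{L^2(0,1)} .
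\end{equation}
This bounds the transfer function at every frequency, so $\nu_1\le\|G^L\|_{\Hi}\le\nu\triangleq K_1/\beta$.

\emph{Step 4: Truncation.} Let $\Pi_N$ be the $L^2(0,1)$ projection onto polynomials of degree less than $N$. The derivatives of the orthonormal Legendre polynomials are orthogonal under the weight $s(1-s)$, with squared norms $j(j+1)$. Integration by parts and Bessel's inequality give
\[
\|w-\Pi_Nw\|_{L^2(0,1)}^2\le\frac{\int_0^1s(1-s)|w'|^2ds}{N(N+1)}\le\frac{|w|_\W^2}{4N^2}.
\]
The kernel $b(\tau)\Pi_N$ has a realization with $A_r=-\beta\operatorname{diag}(1,\dots,N)\otimes I_{2m}$. By \eqref{eq:l1}, we may take $\varepsilon_H=\varepsilon_\infty=\nu/(2N)$. Apply Theorem~\ref{thm:main} and \eqref{eq:simple}, and keep the first $m$ outputs.
\end{proof}

\begin{remark}[Scope]
With $C=I$, the hypotheses hold for any $C^3$ drift on a compact forward-invariant subset of the basin of a hyperbolic stable origin, provided $\partial_uf$ is as in Remark~\ref{rem:J}. The result is then a certified finite surrogate with linear drift, of order larger than $n$. It reduces the state dimension when $2mN<n$. In contrast to \cite[Thm.~3]{bk}, it needs no small-gain condition and its bound tends to zero, though it restricts the input energy. We do not claim that the rate $1/N$ is optimal, or that $\bar v$ is cheap to evaluate.
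\end{remark}

\section{Example}

Consider the test system with $\ell=1$ and the diagonal core
\begin{equation}\label{eq:diag}
\dot\xi_i=-\tfrac12\xi_i+\nu_iw_i,\qquad y=\xi,
\end{equation}
where $1=\nu_1\ge\dots\ge\nu_q>0$. Here $Q=I$, $\|G^L\|_{\Hi}=2$, and the Hankel singular values are the $\nu_i$.

\subsection{Inputs of Bounded Energy}

Take $\nu_i=10^{1-i}$, $r=4<q$ and $E=4$. The right side of \eqref{eq:bk} exceeds $4$. By \eqref{eq:simple}, $\Lambda\le1.06\times10^{-3}$, so Corollary~\ref{cor:hsv}(i) certifies an error below $4.4\times10^{-3}$, whatever the value of $q$.

\subsection{Inputs of Bounded Amplitude}

\begin{proposition}[The power threshold is attained]\label{prop:threshold}
For this system, let $r<q$, $\rho>0$ and $\mu=4\rho$. Then
\begin{align*}
\mathcal E_r(\U_{0,\rho})&\le2S_r+2\nu_{r+1}\frac{\sqrt\mu}{1-\sqrt\mu}&&\text{if }\mu<1,\\
\mathcal E_r(\U_{0,\rho})&\ge\|G^L\|_{\Hi}\sqrt{1-1/\mu}&&\text{if }\mu>1 .
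\end{align*}
\end{proposition}

\begin{proof}
\emph{Below the threshold.} For $\alpha=1/4$, the core \eqref{eq:diag} has $Q_\alpha=2I$, $\nu_i^\alpha=2\nu_i$ and $\ell_\alpha=2^{-1/2}$. Thus $\kappa=2$, and Theorem~\ref{thm:power} applies with $\mu=4\rho$.

\emph{Above the threshold.} Let $\psi_*=\arccos\mu^{-1/2}<3/2$ if $\mu\le9$, and $\psi_*=2$ otherwise. Then $\chi(\psi_*)\ge\sqrt{1-1/\mu}$. Also,
\[
c\triangleq\sup_{0<\psi\le\psi_*}\psi/\chi(\psi)<\sqrt\mu ,
\]
by $\psi_*<\tan\psi_*$ in the first case and $2/\sin(3/2)<3$ in the second. Define $\beta>0$ by $(\frac12+\beta)c=\sqrt\rho$.

Perform the storage and transfer phases from the proof of Theorem~\ref{thm:sharp} on the first $r+1$ coordinates, with amplitudes small enough that $|u|^2\le\rho$. Up to sign, they leave $\xi_1\ge\psi_0$ for some $\psi_0\in(0,\psi_*)$. Apply $w_1=(\frac12+\beta)\psi$, with $\psi=\psi_0e^{\beta t}$, until $\psi=\psi_*$. Throughout this phase $\xi_1\ge\psi$, so $|u|\le\sqrt\rho$.

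Then hold $w_1=\psi_*/2$ for a time $T'$. During the hold, $|y|\ge\psi_*$ and $|u|\le\psi_*/(2\chi(\psi_*))\le\sqrt\rho$. Lemma~\ref{lem:two} with $T'\to\infty$ gives $\mathcal E_r\ge2\chi(\psi_*)$.
\end{proof}

\noindent\textbf{Takeaway.} Below the threshold, the error is controlled by the discarded Hankel singular values. Above it, the error is a fixed fraction of the core's gain, however small those values are.

\section{Conclusion}

For a lifted input satisfying \eqref{eq:reg}, the order-independent term in the Brown--King certificate can be multiplied by an explicit function of the first discarded Hankel singular value and the input energy. In the worst case, no locally Lipschitz reduced model improves on this function by more than an absolute constant. The same method certifies persistent inputs below a power threshold and applies to the systems \eqref{eq:general} without Koopman closure. It remains open whether matching lower bounds hold with a fixed number of inputs, and how to evaluate the extension $\bar v$ efficiently for learned liftings.

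\end{document}
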